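# A Complexity Dichotomy for Cross-chain Swaps of In- and Out-Degree at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parties of a cross-chain swap rank its outcomes individually, an atomic protocol need not exist. Chan, Chrobak and Lesani proved that deciding its existence is $\Sigma_2^{\mathsf P}$-complete, using parties of unbounded degree. This paper shows that the problem remains $\Sigma_2^{\mathsf P}$-complete when the swap digraph is planar and strongly connected, all in- and out-degrees are at most two, and preferences are obtained by adding asset values from $\{1,\dots,8\}$. Lowering either degree bound to one turns the problem into a connectivity test. For in- and out-degrees at most two, the paper also classifies every set of preference orders that may be allowed to the parties with four arcs: the problem is either $\Sigma_2^{\mathsf P}$-complete or solvable in quadratic time. Finally, it shows that one minimum cut decides existence in the model of Imoto et al., where all assets must be transferred and a coalition maximizes its total gain, assuming positive asset values.

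## I. Introduction

Assets held on different blockchains cannot be exchanged in a single transaction, so their owners rely on *cross-chain swap protocols*. Herlihy [7] modeled a swap as a digraph whose vertices are parties and whose arcs are planned transfers. For strongly connected digraphs he gave a protocol that is *atomic*: it completes the swap if everyone cooperates, it protects each conforming party, and no coalition profits by deviating.

Chan, Chrobak and Lesani [2] let each party choose its own partial order on outcomes. They characterized the resulting *swap systems* that have an atomic protocol, and proved that recognizing them is $\Sigma_2^{\mathsf P}$-complete. Their reduction uses parties with arbitrarily many assets and partial orders designed for the purpose. For constant degree, they sketch a proof of NP-hardness. They also ask about the complexity of the problem in the value-based model of Imoto et al. [8], which they suspect to be easier.

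This leaves open whether the $\Sigma_2^{\mathsf P}$-hardness affects simple swaps. Suppose that every party offers at most two assets, expects at most two, and evaluates an outcome by adding up its own prices. Is the problem then any easier?

We show that it is not, even in planar digraphs, and we identify exactly which preferences cause the difficulty at these degrees. Consider a party that is to trade two assets for two. It may prefer some one-for-one trades to the full swap. We call the party *forking* if two of these trades acquire the same asset, and *merging* if two of them give up the same asset. For swap systems with in- and out-degrees at most two, we prove a dichotomy. If the permitted preferences include a forking order and a merging order, whatever these orders are, the problem is $\Sigma_2^{\mathsf P}$-complete. Otherwise it is solvable in quadratic time.

The remaining sections contain the following.

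- Section II recalls the model and defines forking and merging parties.
- Section III reformulates the characterization from [2]. It also shows that the problem is a connectivity test if every party has a single incoming or a single outgoing arc.
- Section IV gives the quadratic-time algorithm.
- Section V proves $\Sigma_2^{\mathsf P}$-completeness, including the planar additive case.
- Section VI answers the question about the model of [8], for positive values, with a polynomial-time algorithm.

For a service that assembles swaps, the lesson is that small trades and additive prices do not by themselves make atomicity easy to test. When all in- and out-degrees are at most two, excluding either one of two simple preference patterns does.

## II. Swap Systems

**The model.** We follow [2]. Let $\mathcal D=(V,A)$ be a weakly connected digraph without loops or parallel arcs. The sets $A_v^{in}$ and $A_v^{out}$ of arcs entering and leaving a party $v$ are nonempty. An *outcome* of $v$ is a pair $\langle I\mid O\rangle$ with $I\subseteq A_v^{in}$ and $O\subseteq A_v^{out}$. We say that $v$ *receives* $I$ and *gives* $O$, and we sometimes identify the outcome with the set $I\cup O$. Put $\mathrm{Deal}_v=\langle A_v^{in}\mid A_v^{out}\rangle$ and $\mathrm{NoDeal}_v=\langle\emptyset\mid\emptyset\rangle$.

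A *swap system* consists of $\mathcal D$ and, for each party $v$, a partial order $\preceq$ on its outcomes such that:

- (p.1) $\mathrm{NoDeal}_v\prec\mathrm{Deal}_v$;
- (p.2) $\langle I\mid O\rangle\preceq\langle I'\mid O'\rangle$ whenever $I\subseteq I'$ and $O'\subseteq O$.

For $H\subseteq A$, let $H(v)$ be the outcome of $v$ when exactly the arcs of $H$ are triggered, that is, transferred. The *parties of $H$* are the endpoints of its arcs. The *components* of $H$ are the arc sets of its weakly connected components. Strongly connected arc sets are understood to be nonempty.

**Protocols.** A protocol is *atomic* if it has three properties. If all parties conform, each obtains an outcome $\succeq\mathrm{Deal}$. A conforming party always obtains an outcome $\succeq\mathrm{NoDeal}$. No coalition can deviate so that all its members do at least as well and one does strictly better. $\mathsf{SwapAtomic}$ is the problem of deciding whether a swap system has an atomic protocol.

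Say that $H\subseteq A$ *blocks* $G\subseteq A$ if $H(v)\succeq G(v)$ for all parties $v$ of $H$, with strict preference for at least one.

**Theorem 1** ([2, Theorem 3]). *A swap system has an atomic protocol if and only if some $G\subseteq A$ satisfies the following conditions:*

- (c.1) *every vertex is a party of $G$, and every component of $G$ is strongly connected;*
- (c.2) *$G(v)\succeq\mathrm{Deal}_v$ for all $v$;*
- (c.3) *no set blocks $G$.*

The proof in [2] shows that these sets $G$ are exactly the sets triggered by atomic protocols when all parties conform.

**Additive preferences.** Suppose that each arc $a$ has a value $p(a)>0$ to its head and a value $q(a)>0$ to its tail. For sets of arcs, $p$ and $q$ denote sums. The *utility* of $\langle I\mid O\rangle$ is $p(I)-q(O)$, and we require each $\mathrm{Deal}_v$ to have positive utility. If no two outcomes of a party have equal utility, the utilities define a total order satisfying (p.1) and (p.2). We call such preferences *strict additive*.

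**Shortcuts and types.** A swap system is *2-bounded* if all in- and out-degrees are at most two. An *$(i,j)$-party* has in-degree $i$ and out-degree $j$. The *type* of a $(2,2)$-party is its partial order, up to renaming its incoming arcs and its outgoing arcs.

A *shortcut* of a $(2,2)$-party $v$ is an outcome $\langle a\mid b\rangle\succ\mathrm{Deal}_v$ with one incoming arc $a$ and one outgoing arc $b$. Other parties have no shortcuts. A party, or its type, is *forking* if two of its shortcuts share their incoming arc. It is *merging* if two of its shortcuts share their outgoing arc.

For a set $\Gamma$ of types, $\mathsf{SwapAtomic}(\Gamma)$ is the restriction of $\mathsf{SwapAtomic}$ to 2-bounded systems in which every $(2,2)$-party has a type from $\Gamma$.

*Example 1.* The table lists three additive types, with arcs named by their values.

| Incoming values | Outgoing values | Utility of Deal | Shortcuts | Kind |
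|---|---|---|---|---|
| 8, 1 | 2, 4 | 3 | $\langle 8\mid 2\rangle,\ \langle 8\mid 4\rangle$ | forking |
| 5, 6 | 3, 7 | 1 | $\langle 5\mid 3\rangle,\ \langle 6\mid 3\rangle$ | merging |
| 8, 2 | 1, 4 | 5 | $\langle 8\mid 1\rangle$ | one shortcut |

All three are strict, because $\{1,2,4,8\}$ and $\{3,5,6,7\}$ each have distinct subset sums.

## III. A Characterization of Stable Sets

The definitions and lemmas of this section remain valid when parallel arcs are present. We use this in an intermediate step of the reduction.

**Lemma 1.** *Let $\omega=\langle I\mid O\rangle\succeq\mathrm{Deal}_v$.*

- (a) *$I\ne\emptyset$.*
- (b) *If $O=A_v^{out}$, then $\omega=\mathrm{Deal}_v$.*
- (c) *If $O\neq\emptyset$ and $I\ne A_v^{in}$, then $v$ has at least two incoming and two outgoing arcs. If the system is 2-bounded, then $\omega$ is a shortcut.*

*Proof.* If $I=\emptyset$, then $\omega\preceq\mathrm{NoDeal}_v\prec\mathrm{Deal}_v$, a contradiction. If $O=A_v^{out}$, then $\omega\preceq\mathrm{Deal}_v$, and (b) follows by antisymmetry. In (c), parts (a) and (b) show that $I$ and $O$ are nonempty proper subsets of $A_v^{in}$ and $A_v^{out}$. ∎

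Call $G\subseteq A$ a *candidate* if every party $v$ gives at least one asset in $G$ and has $G(v)\succeq\mathrm{Deal}_v$. A candidate is *stable* if no set blocks it.

Given a candidate $G$, call $H\subseteq A$ *supported* if $H(v)\succeq G(v)$ for every party $v$ that gives an asset in $H$. Nothing is required of parties that only receive. By Lemma 1, supported sets in a 2-bounded system obey two rules:

- (r.1) A party that gives an asset receives an asset. It receives all its incoming assets unless its outcome is a shortcut.
- (r.2) If $G(v)$ is a shortcut, then $v$ gives at most one asset.

**Lemma 2.** *For a candidate $G$, the following are equivalent:*

- (i) *$G$ is stable;*
- (ii) *every strongly connected supported set is a component of $G$;*
- (iii) *every supported set is a (possibly empty) union of components of $G$.*

*If they hold, then $G$ satisfies* (c.1). *Hence an atomic protocol exists if and only if there is a stable candidate.*

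*Proof.* (i)⇒(ii). Every party of a strongly connected supported set $H$ gives an asset, so it has $H(v)\succeq G(v)$. Since $H$ does not block $G$, all these relations are equalities. Thus $H$ is a component of $G$.

(ii)⇒(iii). Let $H$ be supported, and fix a component of $H$. In it, choose the vertex set $K$ of a strong component that no arc of $H$ enters. If $K$ were a single party, that party would give without receiving, contrary to Lemma 1(a). So the arcs of $H$ inside $K$ form a strongly connected set $H_K$. For $v\in K$, property (p.2) gives
$$H_K(v)\succeq H(v)\succeq G(v).$$
By (ii), $H_K$ is a component of $G$, so these three outcomes coincide. Therefore $H_K$ is the entire component of $H$ that we fixed. This proves (iii). Taking $H=G$ also proves (c.1).

(iii)⇒(i). A blocking set is supported and differs from $G$ at one of its own parties, so it is not a union of components of $G$.

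The last assertion follows from Theorem 1, since (c.1) and (c.2) imply that $G$ is a candidate. ∎

**Corollary 1.** *If every party has in-degree one or out-degree one, then an atomic protocol exists if and only if $\mathcal D$ is strongly connected.*

*Proof.* By Lemma 1(c), the only candidate is $A$. If it is stable, then $\mathcal D$ is strongly connected by Lemma 2. Conversely, a supported set that contains an arc also contains all arcs entering its tail. In a strongly connected digraph such a set is $\emptyset$ or $A$, so $A$ is stable. ∎

Call a simple directed cycle *removable* if, at each of its parties, the arcs not on the cycle form a shortcut.

**Lemma 3.** *In a 2-bounded system:*

- (a) *the candidates are exactly the sets obtained from $A$ by deleting vertex-disjoint removable cycles;*
- (b) *a removable cycle contained in a stable candidate $G$ is a component of $G$.*

*Proof.* (a) Each such set is clearly a candidate. Conversely, let $G$ be a candidate. By Lemma 1(c), a party either loses no incoming arc, or it loses one incoming and one outgoing arc and is left with a shortcut. In total, as many incoming as outgoing arcs are lost. So the parties of the first kind lose no outgoing arcs either, and $A\setminus G$ has the stated form.

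(b) Let $C\subseteq G$ be removable. By (a), a party $v$ on $C$ either has $G(v)=\mathrm{Deal}_v$ or has only the two arcs of $C$ in $G$. In $G\setminus C$, it has a shortcut in the first case and gives nothing in the second. Hence $G\setminus C$ is supported. By Lemma 2 it is a union of components of $G$, so $C$ is a component. ∎

## IV. Polynomial-Time Cases

**Theorem 2.** *If $\Gamma$ contains no forking type, or contains no merging type, then $\mathsf{SwapAtomic}(\Gamma)$ is solvable in time $O(n^2)$, where $n=|V|$.*

*Proof.* We first narrow the search to two candidates, and then show how to test each.

*Claim 1: In linear time one can list at most two candidates that include all stable ones.*

Let $a$ enter $v$ and $b$ leave $v$. Say that $b$ *follows* $a$ if the other arcs of $v$ form a shortcut. If two arcs follow $a$, then $v$ is forking. If $b$ follows two arcs, then $v$ is merging. So the "follows" relation, viewed as a digraph on $A$, has maximum out-degree at most one or maximum in-degree at most one. Its cycles are therefore disjoint and can be listed in linear time. The removable cycles are those among them that repeat no party. In particular, removable cycles are arc-disjoint.

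Let $G$ be stable. By Lemma 3, every removable cycle is either deleted or a component of $G$. This has two consequences. Of two removable cycles sharing a party, exactly one is deleted. Also, a removable cycle must be deleted if one of its parties lies on no other removable cycle, since that party keeps its other two arcs.

Form the graph $J$ on the removable cycles, joining those that share a party. Within a component of $J$, the status of one cycle determines the status of all. If some party on these cycles lies on only one of them, the status is forced. Otherwise these cycles contain all four arcs of each of their parties. They then cover the connected digraph $\mathcal D$, so $J$ is connected. Altogether there are at most two possibilities for $G$. Discarding those that are not candidates proves the claim.

Now fix a candidate $G$. Let $R_v$ consist of the outcomes of $v$ that give nothing or are $\succeq G(v)$. A set $H$ is supported exactly when $H(v)\in R_v$ for all $v$. With one Boolean variable per arc, each $R_v$ is a constraint on at most four variables.

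We use two standard facts. A Boolean relation closed under intersection is definable by Horn clauses, and one closed under union by dual-Horn clauses [11]. Satisfiability of either kind of formula is decidable in linear time [6].

A set fails to be a union of components of $G$ exactly when it contains an arc outside $G$, or contains exactly one of two arcs of $G$ with a common endpoint. These are $O(n)$ patterns, each expressed by at most two unit clauses. So, if the constraints are all Horn or all dual-Horn, we can search for a solution that is not a union of components in time $O(n^2)$.

*Claim 2: If $v$ is not merging, then $R_v$ is closed under intersection.*

Let $\omega_1,\omega_2\in R_v$. We may assume that both give some arc $b$, as otherwise their intersection gives nothing. By Lemma 1, each $\omega_i$ is $\mathrm{Deal}_v$, or $\langle A_v^{in}\mid b\rangle$, or the unique shortcut giving $b$. These sets form a chain under inclusion, so the intersection is $\omega_1$ or $\omega_2$.

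With Lemma 2(iii), this settles the case without merging types. For the other case we need two more claims.

*Claim 3: If no party is forking, then a strongly connected supported set $H$ is either a deleted cycle or a subset of $G$.*

Suppose that $H$ contains an arc $b$ of a deleted cycle $C$. Let $v$ be the tail of $b$, and let $a$ be the arc of $C$ entering $v$. By (r.2), $v$ gives only $b$ in $H$. If $a\notin H$, then by (r.1) $H(v)$ is a shortcut with the same incoming arc as the shortcut $G(v)$. This would make $v$ forking, so $a\in H$.

Continuing backwards around $C$, we find that $C\subseteq H$ and that the parties of $C$ give nothing else in $H$. Strong connectivity yields $H=C$.

*Claim 4: If $v$ is not forking, then the members of $R_v$ contained in $G(v)$ are closed under union.*

Let $\omega_1,\omega_2$ be such members. If their union gives the same assets as one of them, it belongs to $R_v$ by (p.2). Otherwise each gives a different single asset, and then $G(v)=\mathrm{Deal}_v$. By Lemma 1(c), either one of them receives everything, or both are shortcuts. In the latter case their incoming arcs differ, since $v$ is not forking. Either way the union is $\mathrm{Deal}_v\in R_v$.

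By Lemma 2 and Claim 3, in the absence of forking parties $G$ is stable exactly when no deleted cycle is supported and every supported subset of $G$ is a union of components. The first condition is checked directly. The second is checked with dual-Horn formulas, by Claim 4. ∎

*Example 2.* Suppose that preferences are lexicographic, meaning that each of a party's values exceeds the sum of its smaller values. Its most valuable asset is then incoming, and it belongs to every shortcut. So no party is merging, and Theorem 2 applies to all 2-bounded systems with such preferences.

## V. $\Sigma_2$-Completeness

We now prove that Theorem 2 covers all the easy cases.

**Theorem 3.** *Suppose that $\Gamma$ contains a forking type and a merging type, possibly the same one. Then $\mathsf{SwapAtomic}(\Gamma)$ is $\Sigma_2^{\mathsf P}$-complete, even for strongly connected digraphs. If $\Gamma$ also contains a type with exactly one shortcut, this holds even for digraphs that are both planar and strongly connected. The preferences of parties with fewer than four arcs can be chosen arbitrarily.*

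Membership in $\Sigma_2^{\mathsf P}$ follows from Theorem 1. For hardness we reduce from the following $\Sigma_2^{\mathsf P}$-complete problem [12], [13]. Given a CNF formula $\beta(\mathbf x,\mathbf y)$, is there an assignment $\phi$ to $\mathbf x$ for which $\beta(\phi,\mathbf y)$ is unsatisfiable? We may assume that $\beta$ has at least one variable and no empty clause. By adding tautological clauses, we may also assume that every literal occurs.

The idea is that a candidate encodes $\phi$ by the cycles it deletes, and a supported set encodes a satisfying assignment to $\mathbf y$. Every way of cheating involves a special subgraph $Z$, and a deviation that involves $Z$ is forced to reproduce the whole candidate. We first turn $\beta$ into a network whose crossings are harmless, then turn the network into a swap system, and finally replace the crossings by parties.

### Networks

A *network* is an acyclic digraph, possibly with parallel arcs. Its arcs are called *wires*, and it has four kinds of nodes.

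- A *variable node* has no incoming wire and two outgoing wires, one for each literal. Its variable is *outer* or *inner*.
- A *copy node* has one incoming and two outgoing wires.
- An *or-node* has two incoming wires and one outgoing wire.
- A *terminal* has one incoming wire and no outgoing wire.

For an assignment $\phi$ to the outer variables, a set $W$ of wires is a *$\phi$-solution* if:

- (n.1) $W$ contains at most one wire leaving each variable node, and it omits the wire of each false outer literal;
- (n.2) if $W$ contains a wire leaving a copy node or an or-node, it contains a wire entering that node;
- (n.3) $W$ contains every wire entering a terminal.

We draw digraphs in the plane with simple polygonal arcs and exactly two arcs through each crossing. A drawing is *ranked* if at each crossing one arc is declared *major* and the other *minor*. A set of arcs *respects* the drawing if, at each crossing where it contains the minor arc, it also contains the major arc.

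**Lemma 4.** *In polynomial time one can construct a network $N$ with outer variables $\mathbf x$, and a ranked drawing of $N$, such that for every $\phi$:*

- (a) *if $N$ has a $\phi$-solution, then $\beta(\phi,\mathbf y)$ is satisfiable;*
- (b) *if $\beta(\phi,\mathbf y)$ is satisfiable, then $N$ has a $\phi$-solution that respects the drawing.*

*Proof.* Start with a network $N_0$ whose inner variables are $\mathbf y$. Copy nodes distribute each literal to its occurrences, and or-nodes combine the literals of each clause into a wire ending at a terminal. Clearly $N_0$ has a $\phi$-solution exactly when $\beta(\phi,\mathbf y)$ is satisfiable.

Draw $N_0$ with polynomially many crossings. Replace a small neighborhood of each crossing, say of wires $a$ and $b$, as in Figure 1.

```
                        ^ a''
                   +-> (or) <-+
    (terminal)     |          |
         ^         | a1    a2 |
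         |    c    |          |
 b' --> (o) <------|---(f)----|------> b''
                   |          |
                   +- (copy) -+
                        ^ a'
```
*Figure 1. The replacement for a crossing of $a$ and $b$.*

The incoming piece $b'$ of $b$ ends at a new or-node $o$, whose outgoing wire goes to a new terminal. A new inner variable node $f$ sends one wire $c$ to $o$. Its other wire is the outgoing piece $b''$ of $b$.

The incoming piece $a'$ of $a$ ends at a copy node. Wires $a_1,a_2$ lead from there to an or-node, whose outgoing wire is the outgoing piece $a''$ of $a$. Wire $a_1$ crosses $c$ and wire $a_2$ crosses $b''$. At these crossings, declare $c$ and $b''$ major. The resulting network $N$ is acyclic, since a cycle in it would give a cycle in $N_0$.

(a) Let $W$ be a $\phi$-solution of $N$. If $a''\in W$, then $a'\in W$ by (n.2). If $b''\in W$, then $c\notin W$, so the terminal at $o$ forces $b'\in W$. Thus, if the last piece of a wire of $N_0$ is in $W$, so is its first piece. The wires whose last pieces are in $W$ therefore form a $\phi$-solution of $N_0$.

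(b) Let $W_0$ be a $\phi$-solution of $N_0$, and take all pieces of its wires. In each replacement, add the outgoing wire of $o$, and add $c$ if $b\notin W_0$. Now exactly one of $c,b''$ has been taken. If $a\in W_0$, also add whichever of $a_1,a_2$ crosses that wire. The result is a $\phi$-solution that respects the drawing. ∎

### The swap system

Fix a forking type $\sigma\in\Gamma$ and a merging type $\mu\in\Gamma$. If $\sigma$ has at least three shortcuts, then it is also merging, and we take $\mu=\sigma$.

In $\sigma$, fix two shortcuts with a common incoming arc. Call that arc *main* and the other incoming arc *spare*. In $\mu$, fix two shortcuts with a common outgoing arc, and define the main and spare outgoing arcs likewise. Lemma 5 will specify these choices.

A *hub* has some *entry* arcs and some *exit* arcs. A binary in-tree of $(2,1)$-parties collects the entries into a $(1,1)$-party, the *center*. A binary out-tree of $(1,2)$-parties leads from the center to the exits. The arcs of a hub include its entries and exits.

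Every cycle through an arc of a hub passes through its center. By (r.1), a supported set in which the center gives contains the whole in-tree, including all entries. Likewise, a supported set containing all exits contains the whole hub.

We build a swap system $\mathcal S_0$ from $N$ and two hubs $T$ and $Z$, with centers $t$ and $z$.

- The terminals are discarded, and their wires become the entries of $T$.
- One exit of $T$, called the *link*, is an entry of $Z$.
- Each copy node becomes a $(1,2)$-party.
- Each or-node becomes a party of type $\mu$. Its main arc is its outgoing wire, and its spare arc is an entry of $Z$.
- Each inner variable node becomes a party of type $\sigma$. Its main arc is an exit of $T$, and its spare arc is an exit of $Z$.
- Each outer variable node becomes the gadget described next.

The *gadget* for $x$ has a party $s$ of type $\sigma$ and three parties $x,\bar x,w$ of type $\mu$. Its five internal arcs form two *triangles*
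$$C_\ell:\quad s\to\ell\to w\to s,\qquad \ell\in\{x,\bar x\}.$$
The arc $(w,s)$ is the spare arc of both $s$ and $w$. The main arc of $s$ is an exit of $T$, and the main arc of $w$ is an entry of $Z$. The main arc of a literal party $\ell$ is the wire $g_\ell$ of that literal, and its spare arc is $(\ell,w)$. Besides $(s,\ell)$, party $\ell$ has an incoming arc $e_\ell$ that is an exit of $Z$.

The system $\mathcal S_0$ is 2-bounded. It is strongly connected: every party can be reached from $t$, and every party reaches a variable party, a wire, or the in-tree of $T$, and from there reaches $t$.

Both triangles of a gadget are removable, because deleting either one leaves each of its three parties with one of the two fixed shortcuts. For an assignment $\phi$, let $G_\phi$ be the candidate obtained by deleting the triangle of the false literal in every gadget. It is weakly connected, since the hubs share the link and every variable party and gadget party remains attached to a hub.

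The types $\sigma$ and $\mu$ may have further preferences that we do not control. The next lemma neutralizes them.

**Lemma 5.** *The fixed shortcuts, and the assignment of gadget arcs to the arcs of the types, can be chosen so that:*

- (g.1) *each literal party $\ell$ has $\langle(s,\ell)\mid g_\ell\rangle\not\succeq\langle e_\ell\mid g_\ell\rangle$;*
- (g.2) *no triangle is supported with respect to any $G_\phi$.*

*Proof.* The outcomes in (g.1) are the two fixed shortcuts of $\mu$. By antisymmetry, (g.1) holds for at least one way of assigning $e_\ell$ and $(s,\ell)$ to the incoming arcs of $\mu$.

In a supported triangle, all three outcomes are shortcuts. If $\sigma$ has exactly two shortcuts, neither uses its spare arc, so (g.2) holds.

Otherwise $\mu=\sigma$. Number the incoming arcs of this type $1,2$, and its outgoing arcs $1,2$. If it has three shortcuts, let $\langle2\mid2\rangle$ be the non-shortcut. If it has four, let $\langle1\mid1\rangle$ be maximal among them. Let the arcs numbered $1$ be main. Make $(s,x)$ the outgoing arc $2$ of $s$, and make $(\bar x,w)$ the incoming arc $2$ of $w$.

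With three shortcuts, $C_x$ gives $s$ the outcome $\langle2\mid2\rangle$, and $C_{\bar x}$ gives $w$ that outcome. So neither triangle is supported.

With four shortcuts, $G_\phi(s)=\langle1\mid1\rangle$ if $C_x$ is deleted, and $G_\phi(w)=\langle1\mid1\rangle$ if $C_{\bar x}$ is deleted. Either triangle offers that party a different shortcut, since it uses the spare arc. By maximality, this shortcut is not $\succeq\langle1\mid1\rangle$. ∎

For a $\phi$-solution $W$, let $H_W$ consist of $W$, all arcs of $T$ except the link, and the arcs $(s,\ell)$ for the true outer literals $\ell$.

**Lemma 6.** *If $W$ is a $\phi$-solution, then $H_W$ is supported with respect to $G_\phi$. If $N$ has no $\phi$-solution, then $G_\phi$ is stable.*

*Proof.* For the first statement, we check the parties that give an asset in $H_W$.

- Parties of $T$ and copy parties receive all their incoming assets, by (n.2) and (n.3).
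- An or-party gives only its main arc and receives at least one wire.
- An inner variable party receives its main arc and gives one wire.
- A true literal party $\ell$ has the shortcut $\langle(s,\ell)\mid g_\ell\rangle$.

Each of these outcomes is $\succeq\mathrm{Deal}$, which is that party's outcome in $G_\phi$. Each party $s$ has the same outcome as in $G_\phi$. No other party gives anything, so $H_W$ is supported.

For the second statement, suppose that $G_\phi$ is not stable. By Lemma 2 there is a strongly connected supported set $H\neq G_\phi$. We construct a $\phi$-solution from it.

*Claim 1: $H$ contains no arc of $Z$.*

Suppose that it does. Then $z$ gives an asset in $H$, so $H$ contains all entries of $Z$. These are the link, the spare arcs of the or-parties, and the main arcs of the parties $w$. The link forces all entries of $T$ into $H$.

Go through the copy parties and or-parties in reverse topological order. Each gives all its assets, so by (r.1) it receives all its incoming wires. Hence $H$ contains every wire. Each inner variable party then gives both its assets, so it receives both its incoming arcs.

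Now consider a gadget with true literal $\ell$ and false literal $\bar\ell$. We apply (r.1) and (r.2) repeatedly.

1. Parties $\bar\ell$ and $w$ have shortcuts in $G_\phi$ and give their main arcs in $H$. Hence $(\bar\ell,w),(w,s)\notin H$.
2. Party $w$ must receive something, so $(\ell,w)\in H$.
3. Party $\ell$ now gives both its assets, so $(s,\ell),e_\ell\in H$.
4. Party $s$ has a shortcut in $G_\phi$, so $(s,\bar\ell)\notin H$.
5. Parties $\bar\ell$ and $s$ must receive something, so $H$ contains $e_{\bar\ell}$ and the main arc of $s$.

Thus $H$ agrees with $G_\phi$ at every gadget. It also contains all exits of both hubs, and hence both hubs entirely. So $H=G_\phi$, a contradiction.

*Claim 2: $H$ contains all entries of $T$.*

It suffices to show that $H$ contains an arc of $T$, since then $t$ gives an asset. Suppose that it contains none. The network is acyclic and no wire enters a gadget, so the only cycles avoiding both hubs are the triangles. Hence $H$ is a union of triangles of one gadget. By (r.2), $s$ gives only one asset, so $H$ is a single triangle. This contradicts (g.2).

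Let $W$ be the set of wires in $H$. Condition (n.3) is Claim 2, and (n.2) follows from (r.1).

It remains to check (n.1). An inner variable party that gave both wires would need its spare arc, which is an exit of $Z$. This is excluded by Claim 1. Next, suppose that a false literal party $\ell$ gives $g_\ell$. It gives nothing else by (r.2), and it does not receive $e_\ell$ by Claim 1. So $H(\ell)=\langle(s,\ell)\mid g_\ell\rangle$, whereas $G_\phi(\ell)=\langle e_\ell\mid g_\ell\rangle$. This contradicts (g.1). Hence $W$ is a $\phi$-solution. ∎

### Removing the crossings

*Proof of Theorem 3.* Extend the drawing of $N$ to a drawing of $\mathcal S_0$. Draw each gadget as a small quadrilateral $s,x,w,\bar x$ with the chord $(w,s)$ inside. Its four parties are accessible from outside, so we can draw the hub arcs with polynomially many crossings and without crossing any triangle.

Every new crossing involves a hub arc. If it involves an arc of $T$ other than the link, declare such an arc major. Otherwise declare an arc of $Z$ minor. Every $H_W$ contains all arcs of the former kind and none of the latter. So $H_W$ respects this drawing whenever $W$ respects the drawing of $N$.

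We obtain the final system $\mathcal S$ in two steps.

1. At each crossing, place a party with exactly one shortcut. Attach it so that this shortcut consists of the two pieces of the major arc. For the non-planar statement, skip this step.
2. Subdivide every arc outside the triangles by a $(1,1)$-party.

The resulting digraph is 2-bounded, strongly connected and free of parallel arcs. It is planar if the first step is performed. The construction takes polynomial time.

Each arc $a$ of $\mathcal S_0$ has become a path $P(a)$. For a set $H$ of arcs of $\mathcal S_0$, write $P(H)$ for the union of the corresponding paths.

Every arc outside the triangles now has a $(1,1)$-party as an endpoint, so the triangles are the only removable cycles. By Lemma 3, a stable candidate deletes exactly one triangle in each gadget. It is therefore one of the connected candidates $P(G_\phi)$. We finish by showing that $P(G_\phi)$ is stable if and only if $\beta(\phi,\mathbf y)$ is unsatisfiable.

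(⇒) Suppose that $\beta(\phi,\mathbf y)$ is satisfiable. By Lemma 4, there is a $\phi$-solution $W$ that respects the drawing. In $P(H_W)$, the original parties have the same outcomes as in $H_W$. A subdividing party that gives has outcome Deal. A crossing party that gives has outcome Deal or its shortcut. So $P(H_W)$ is supported, by Lemma 6. It is nonempty and omits the path of the link. By Lemma 2, $P(G_\phi)$ is not stable.

(⇐) Suppose that $\beta(\phi,\mathbf y)$ is unsatisfiable. By Lemmas 4 and 6, $G_\phi$ is stable in $\mathcal S_0$. Let $H'$ be a nonempty supported set in $\mathcal S$. If $H'$ contains an arc of $P(a)$, it contains all earlier arcs of $P(a)$. This follows from (r.1), because the only shortcut of a crossing party runs along its major arc.

Let $H$ consist of the arcs $a$ for which the last arc of $P(a)$ is in $H'$. Each original party receives the same assets in $H$ as in $H'$, and gives a subset of the assets it gives in $H'$. By (p.2), $H$ is supported with respect to $G_\phi$. Moreover, some original party gives in $H'$, and hence receives, so $H\neq\emptyset$.

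Since $G_\phi$ is stable and connected, Lemma 2 gives $H=G_\phi$. Thus $H'$ contains $P(G_\phi)$. It contains no deleted arc, because those arcs were not subdivided. Hence $H'=P(G_\phi)$, and $P(G_\phi)$ is stable by Lemma 2. ∎

**Corollary 2.** *$\mathsf{SwapAtomic}$ is $\Sigma_2^{\mathsf P}$-complete for planar, strongly connected, 2-bounded swap systems with strict additive preferences and values in $\{1,\dots,8\}$.*

*Proof.* Apply Theorem 3 to the three types of Example 1. For the $(1,1)$-, $(1,2)$- and $(2,1)$-parties, use the values $\langle2\mid1\rangle$, $\langle4\mid1,2\rangle$ and $\langle2,4\mid1\rangle$, respectively. ∎

By Corollary 1, these degree bounds are sharp. In particular, hardness begins exactly at total degree four.

*Comment.* If $\beta$ has no outer variables, the set of all arcs is the only candidate, and it is stable exactly when $\beta$ is unsatisfiable. So, for the class in Corollary 2, deciding whether some atomic protocol triggers *all* arcs is coNP-complete.

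## VI. Coalitions with Pooled Values

The model of Imoto et al. [8] uses additive values but treats coalitions differently. We call a protocol *pooled-atomic* if it meets their three requirements:

- If all parties conform, all arcs are triggered.
- A conforming party receives all its incoming assets or gives nothing.
- No coalition can increase the *sum* of its members' utilities by deviating.

As in [2], a coalition may ignore the protocol, trigger any arcs between its members, and keep its other assets. In this section degrees are unrestricted, the values $p,q$ are positive integers written in binary, and ties are allowed. For $C\subseteq V$, let $A_C^{in}$ and $A_C^{out}$ be the sets of arcs entering and leaving $C$.

**Theorem 4.** *A pooled-atomic protocol exists if and only if*

- (v.1) *$p(a)\ge q(a)$ for every arc $a$, and*
- (v.2) *$p(A_C^{in})\ge q(A_C^{out})$ for every $C\subseteq V$.*

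*These conditions can be tested in polynomial time, with one minimum cut computation.*

*Proof.* Let $u_B(C)$ be the total utility of $C$ when the arcs of $B$ are triggered. Let $\gamma(C)$ be the sum of $p(a)-q(a)$ over the arcs with both endpoints in $C$. Then
$$u_A(C)=\gamma(C)+p(A_C^{in})-q(A_C^{out}).$$

(⇒) If (v.1) fails for $a$, the coalition $V$ gains by triggering all arcs except $a$. Any coalition $C$ can secure at least $\gamma(C)$ by trading only internally. So $u_A(C)\geq\gamma(C)$, which is (v.2).

(⇐) By (v.2), a set with no entering arc has no leaving arc. Hence $\mathcal D$ is strongly connected. On such digraphs, Herlihy's protocol meets the first two requirements [7].

Suppose that a coalition $C$ deviates from this protocol and that the set $B$ is triggered. Let $C'$ consist of $C$ and all conforming parties that give an asset in $B$. No arc of $B$ enters $C'$, so (v.1) and (v.2) give
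$$u_B(C')\le\gamma(C')\le u_A(C').$$
Each party of $C'\setminus C$ receives all its incoming assets, so its utility under $B$ is at least its utility under $A$. Subtracting these utilities gives $u_B(C)\le u_A(C)$.

It remains to test (v.2), assuming (v.1). Put $d(v)=q(A_v^{in})-q(A_v^{out})$. Then
$$p(A_C^{in})-q(A_C^{out})=\sum_{a\in A_C^{in}}\bigl(p(a)-q(a)\bigr)+\sum_{v\in C}d(v).$$
Give each arc $a$ the capacity $p(a)-q(a)\geq0$. Add a source with an arc of capacity $d(v)$ to each $v$ with $d(v)>0$. Add a sink with an arc of capacity $-d(v)$ from each $v$ with $d(v)<0$. Let $M$ be the total capacity entering the sink.

The cut whose sink side consists of $C$ and the sink has capacity $M+p(A_C^{in})-q(A_C^{out})$. So (v.2) holds exactly when the minimum cut is at least $M$. ∎

Compare this with the comment after Corollary 2. There too the values are additive and all arcs must be triggered, yet the problem is coNP-complete. The tractability in Theorem 4 therefore comes from the pooling of gains.

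## VII. Related Works

The closest work is that of Chan, Chrobak and Lesani [2]. We use their model and characterization, and Corollary 2 strengthens their $\Sigma_2^{\mathsf P}$-completeness theorem. Several proof ideas also come from that paper. These are the encoding of the two quantifiers by a candidate and a blocking set, the central vertex that our hubs refine, the source-component argument in Lemma 2, and the enlargement of a coalition in Theorem 4.

Imoto et al. [8] improved the space and local time complexity of Herlihy's protocol [7]. They assume a condition on the values that quantifies over subgraphs and coalitions; Theorem 4 gives an exact criterion that can be tested efficiently. Clark et al. [4] characterized the digraphs that have atomic protocols using only hashed time-lock contracts. Their question concerns the cryptographic tools available to a protocol, which we do not restrict.

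Stability in our sense is a form of the strict core, whose complexity has been studied in other models. Peters [10] proved $\Sigma_2^{\mathsf P}$-completeness of core and strict core existence for additive hedonic games of maximum degree ten. Chen et al. [3] proved that core verification in hedonic games with friends and enemies is coNP-complete for planar friendship graphs of degree four. Biró and Csáji [1] proved NP-hardness of strong core existence for many-to-many matchings with lexicographic preferences and capacities at most two. In those models agents choose groups or partners, and there is no prearranged swap that the solution must dominate.

Three of our tools are classical. Recognizing tractable Boolean constraints by their closure properties goes back to Schaefer [11]. Eliminating crossings with auxiliary variables is in the spirit of Lichtenstein [9]. The cut computation in Theorem 4 parallels the core membership test of Deng and Papadimitriou [5] for graph games with nonnegative weights.

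## VIII. Conclusion

For swap systems with in- and out-degrees at most two, testing for an atomic protocol is $\Sigma_2^{\mathsf P}$-complete if both forking and merging preferences are permitted, and takes quadratic time otherwise. Hardness persists for planar digraphs with small additive values. When all assets must be transferred and coalitions pool their gains, the problem with positive values is polynomial at all degrees. We have not classified preference types of larger degree, and we do not know whether the planar part of Theorem 3 holds without a type that has exactly one shortcut.
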